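# A SHORT PROOF OF THE PECOC RELATIVE ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic error correcting output codes (PECOC) turn binary classifiers with relative error rate $\epsilon$ into a multiclass classifier with relative error rate at most $2\sqrt{2\epsilon}$. Here binary error is measured as a fraction of the total importance weight. We prove this directly, by moving probability from the best label to the predicted label until the two tie. The proof needs no bound on the accuracy of any probability estimate.

The constant cannot be improved uniformly in the number of labels, and it fails under two other ways of normalizing the weights. The same ingredients give a tight squared error bound for class probabilities, once a bias in the original estimator is removed.

## 1. Background

An output code [5] solves a problem with labels $\{1,\dots,n\}$ by learning, for several subsets $s$, whether the label lies in $s$. PECOC [10] estimates the probability of each such event with the Probing reduction [9], and then predicts the label whose codeword is nearest to the estimates. Its guarantee concerns *relative error*, the amount by which an error rate exceeds the best possible one. The main theorem of [10] (Theorem 1.2 there) is the second bound below.

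**Theorem 1.1.** *(Multiclass relative error) Let $n$ be even, and let the code consist of all subsets of size $n/2$. For every distribution $D$ and all binary classifiers, the relative error rate of PECOC is at most*

$$\sqrt{8(1-1/n)\,\epsilon}\;\le\;2\sqrt{2\epsilon},$$

*where $\epsilon$ is the average relative binary error rate, with importance weights normalized to have mean one.*

The manuscript [10] does not specify how the weights are normalized. Section 4 shows that its constant is false under the two obvious alternatives. Under either of them Theorem 1.1 gives $4\sqrt\epsilon$, the form of the bound published by Langford and Beygelzimer [8].

The shortest earlier route that we know follows [10, 8] and has three parts.

1. The Probing theorem [9] bounds the squared error of each subset probability. This requires finding the cheapest way for the binary classifiers to displace an estimate by a given amount.
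2. The code is inverted to recover label probabilities, and a convexity argument carries the errors through the inversion. A concise version for Hadamard codes is in [4, Section 3.2.2].
3. Errors in the label probabilities are converted into the relative error of their argmax.

Our proof uses none of these parts. It observes that PECOC predicts the label on which the binary classifiers would lose least, and it computes the optimal binary error as the area of a triangle. A one-line comparison finishes the argument.

The ingredients have precedents. Choosing the label of least loss is the loss-based decoding of Allwein, Schapire and Singer [1]. The triangle is an instance of the classical representation of squared loss as a mixture of weighted classification losses [11]. Comparison with a tied distribution appears in the analysis of convex surrogate losses by Bartlett, Jordan and McAuliffe [3], with multiclass counterparts in [12, 2]. James and Hastie [6] showed that equidistant codes decode exact probabilities correctly (see also [7]). Our contribution is to apply the comparison directly to the binary predictions inside PECOC, which removes the need to analyze Probing.

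The manuscript also claims a squared error of at most $2\epsilon$ for its class probability estimates [10, Theorem 1.3]. That claim is false as printed, because the estimates can be wrong when $\epsilon=0$ (Section 4). We prove a tight replacement.

**Theorem 1.2.** *(Class probability error) In the setting of Theorem 1.1, the corrected estimates $\tilde p_l$ of Algorithm 2 satisfy*

$$E_x\sum_{l=1}^n\big(\tilde p_l(x)-D(l\mid x)\big)^2\;\le\;4(1-1/n)\,\epsilon .$$

### 1.1. Structure

1. Section 2 defines the reduction, with Probing written out in full.
2. Section 3 proves Theorem 1.1, and then Theorem 1.2.
3. Section 4 shows that both are tight and examines the other normalizations.
4. Section 5 treats shorter codes and finitely many thresholds.

## 2. The Reduction

Let $D$ be any distribution on $X\times\{1,\dots,n\}$. Throughout, $s$ is a uniformly random subset of size $n/2$ and $t$ is a uniformly random threshold in $[0,1]$. They are independent of each other and of the example. Write $s_l=I(l\in s)$. Any two distinct labels are separated with the same probability,

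$$\theta=\Pr_s(s_i\ne s_j)=\frac{n}{2(n-1)} .$$

For each threshold $t$, Probing learns a classifier with weight $1-t$ on positive examples and weight $t$ on negative examples. Its probability estimate is the fraction of thresholds at which the prediction is 1. Equivalently, it is the point where the predictions switch from 1 to 0 after they are sorted.

**Algorithm 1** (Training)

1. For each $s$ and $t$, replace every example $(x,y)$ by the binary example $(x,s_y)$ with weight $|s_y-t|$.
2. Learn a classifier $c(\cdot,s,t):X\to\{0,1\}$ from these examples.

**Algorithm 2** (Prediction at $x$)

1. For each subset $s$, let $c_s=E_t\,c(x,s,t)$.
2. For each label $l$, let $d_l=E_s|c_s-s_l|$.
3. To classify, return any label minimizing $d_l$.
4. To estimate probabilities, return $\tilde p_l=1-d_l/\theta$.

The estimate in [10] is $\hat p_l=1-2d_l$, and the prediction there is its argmax. Thus step 3 is exactly PECOC, while step 4 replaces $2$ by $1/\theta$.

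We assume only that $c$ is measurable. In particular, it need not be monotone in $t$. The weights have mean $1/2$, so the fraction of the total weight that $c$ misclassifies is

$$e(c)=E_{(x,y),s,t}\big[\,2\,|s_y-t|\;|c(x,s,t)-s_y|\,\big].$$

The *average relative binary error rate* is $\epsilon=e(c)-\min_{c'}e(c')$. This is the average of the relative error rates of the individual problems $(s,t)$, each counted in proportion to its total weight.

## 3. Proof of the Main Theorem

Fix $x$. Write $c$ for $c(x,s,t)$, and let $p_l=D(l\mid x)$. For a label $l$ and a distribution $q$ on labels, define

$$L_l=E_{s,t}\big[\,2\,|s_l-t|\,|c-s_l|\,\big],\qquad L(q)=\sum_l q_lL_l .$$

So $L(q)$ is the binary error that these same predictions would have if the label were drawn from $q$.

**PECOC picks a label with least $L_l$.** Since $c$ and $s_l$ are bits,

$$2\,|s_l-t|\,|c-s_l|=|c-s_l|+(2t-1)(c-s_l).$$

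Averaging, and using $E_t(2t-1)=0$, gives

$$L_l=d_l+E_{s,t}[(2t-1)c]. \tag{1}$$

The last term does not depend on $l$, so minimizing $d_l$ minimizes $L_l$.

**The optimal binary error is a quadratic.** Let the label be drawn from $q$, and put $Q=q(s)=\sum_{l\in s}q_l$. At $(s,t)$, predicting 1 costs $2t(1-Q)$ and predicting 0 costs $2(1-t)Q$. As a function of $t$, the smaller cost forms a triangle with base $[0,1]$ and apex at $t=Q$. Its area is $Q(1-Q)=\sum_{i\in s,\,j\notin s}q_iq_j$. Averaging over $s$,

$$L(q)\;\ge\;H(q):=\theta\sum_{i<j}q_iq_j, \tag{2}$$

with equality when $c=I(t<q(s))$. In particular, $\epsilon=E_x[L(p)-H(p)]$.

**Tie the best label with the predicted one.** Let $a$ be a most probable label, let $b$ be the prediction, and put $\Delta=p_a-p_b$. Form $q$ from $p$ by moving mass $\Delta/2$ from $a$ to $b$. This cannot increase $L$, because $L_b\le L_a$. It raises the product $p_ap_b$ by $\Delta^2/4$, and it preserves the sum of the other pairwise products. Hence

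$$L(p)\;\ge\;L(q)\;\ge\;H(q)\;=\;H(p)+\theta\Delta^2/4. \tag{3}$$

The relative multiclass error rate is $E_x\Delta$, and (3) gives

$$(E_x\Delta)^2\le E_x\Delta^2\le 4\epsilon/\theta=8(1-1/n)\,\epsilon .$$

This proves Theorem 1.1. ∎

### 3.1. Class probabilities

For Theorem 1.2 we compare $p$ with $q=\tilde p$ instead. Every $s$ contains half the labels, so $\sum_l d_l=n/2$ and $\sum_l q_l=1$.

Some entries of $q$ may be negative, but inequality (2) still holds. Indeed, if $Q<0$ the smaller cost integrates to $Q$, and if $Q>1$ it integrates to $1-Q$. Both are at least $Q(1-Q)$.

By (1), $L_l+\theta q_l$ does not depend on $l$. Also, $H(v)=\frac\theta2(1-\|v\|^2)$ for any vector $v$ with sum 1. Therefore

$$
\begin{aligned}
L(p)-H(p)&\ge L(p)-L(q)+H(q)-H(p)\\
&=-\theta\,q\cdot(p-q)+\tfrac\theta2\big(\|p\|^2-\|q\|^2\big)=\tfrac\theta2\|p-q\|^2 .
\end{aligned}
$$

Averaging over $x$ gives $E_x\|p-\tilde p\|^2\le 2\epsilon/\theta=4(1-1/n)\epsilon$. ∎

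## 4. Lower Bounds

All our examples use predictions $c=I(t<q(s))$ for some distribution $q$, which may depend on $x$. Then $c_s=q(s)$, and $|c_s-s_l|$ is the mass that $s$ separates from $l$. Thus

$$d_l=\theta(1-q_l),\qquad \tilde p=q. \tag{4}$$

**Both theorems are tight.** Let $x$ be uniform on $\{2,\dots,n\}$. Let $y=x$ with probability $3/4$, and $y=1$ otherwise. Let $q$ put mass $1/2$ on each of $1$ and $x$.

By (4), these two labels tie for the prediction. Break the tie in favor of 1. (An arbitrarily small change in $q$ forces this choice, so the strict violations below do not depend on the tie rule.) The relative multiclass error is $1/2$. Both inequalities in (3) are equalities, so $\epsilon=\theta/16$. Also $\|p-\tilde p\|^2=1/8$. The first bound of Theorem 1.1 and the bound of Theorem 1.2 are therefore attained for every even $n$.

**The normalization matters.** Let $r_{s,t}$ be the relative weighted error on problem $(s,t)$, using the raw weights $|s_y-t|$. Let $W_{s,t}=E_y|s_y-t|\le1$ be the total weight of that problem. One could leave the weights unnormalized, or normalize each problem separately:

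$$\epsilon_{\rm raw}=E_{s,t}\,r_{s,t},\qquad \epsilon_{\rm sep}=E_{s,t}\,[r_{s,t}/W_{s,t}].$$

Since $\epsilon/2=\epsilon_{\rm raw}\le\epsilon_{\rm sep}$, Theorem 1.1 gives the bounds $4\sqrt{\epsilon_{\rm raw}}$ and $4\sqrt{\epsilon_{\rm sep}}$. For the constant $2\sqrt2$ to hold with either quantity, that quantity would have to be at least $1/32$ in the example above. This fails in both cases.

1. We have $\epsilon_{\rm raw}=\theta/32<1/32$ for all even $n\ge4$.
2. Suppose $1\notin s$. Then $\Pr(x\in s)=\theta$ and $\Pr(y\in s)=3\theta/4$. We get $r_{s,t}=\theta(3/4-t)$ for $t\in[1/2,3/4]$, and $r_{s,t}=0$ elsewhere. The case $1\in s$ is the mirror image under complementing $s$ and replacing $t$ by $1-t$. Hence
$$\epsilon_{\rm sep}=\theta\int_{1/2}^{3/4}\frac{\frac34-t}{\frac12+(2t-1)\left(\frac12-\frac{3\theta}4\right)}\,dt .$$
As $n\to\infty$, this tends to
$$\int_{1/2}^{3/4}\frac{\frac34-t}{1+(2t-1)/4}\,dt\;<\;\int_{1/2}^{3/4}\left(\tfrac34-t\right)dt=\frac1{32}.$$

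**The original probability bound fails.** Take $p=q$ uniform. The binary classifiers are optimal, so their relative error is zero under every normalization. Yet (4) gives $\hat p_l=1-2d_l=0$ instead of $1/n$. The cause is that a subset containing one given label contains a second given label with probability $1-\theta$, slightly below the value $1/2$ used in [10].

Removing this bias does not restore the bound $2\epsilon$ for an individual label. Keep $q$ uniform and let $p_1=1$. Then $\epsilon=1/4$, while $(\tilde p_1-p_1)^2=(1-1/n)^2>2\epsilon$ for $n\ge4$.

## 5. Practical Variants

The proof of Theorem 1.1 adapts to cheaper versions of the reduction.

1. **Shorter codes.** The proof used only that all pairs of labels are separated with the same probability $\theta>0$. For any such code, the relative multiclass error is at most $2\sqrt{\epsilon/\theta}$. For arbitrary $n\ge2$, take $n$ rows of a Hadamard matrix whose order is the least power of two that is at least $n$. These codewords have $\theta=1/2$, which gives $2\sqrt{2\epsilon}$ with fewer than $2n$ subsets.

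2. **Finitely many thresholds.** Let $t$ be uniform on the midpoints of $m$ equal cells of $[0,1]$, both in the algorithms and in the definition of $\epsilon$. Identity (1) still holds. The smaller cost in Section 3 is an affine function of $t$ minus $|t-Q|$. So the midpoint rule is exact except on a cell containing $Q$. There it overestimates the integral by $(\frac1{2m}-u)^2$, where $u\le\frac1{2m}$ is the distance from $Q$ to the midpoint. The optimal binary error for $q$ therefore lies between $H(q)$ and $H(q)+1/(4m^2)$. Now (3) bounds the relative multiclass error by $\sqrt{(4\epsilon+m^{-2})/\theta}$.

## 6. Conclusion

When PECOC prefers a label that is $\Delta$ less probable than the best, its binary classifiers would do at least as well if the two labels were tied. The optimal binary error of the tied problem is higher by $\theta\Delta^2/4\ge\Delta^2/8$. The classifiers must therefore have at least that much relative error on the true problem.
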